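\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\newcommand{\BR}{\overline{B}_{R}}

\title[Sharp asymptotics for nonholonomic HJB equations]{Sharp long-time asymptotics for nonholonomic Hamilton-Jacobi-Bellman equations with a nondegenerate well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For a Tonelli Hamiltonian whose Aubry set is a hyperbolic equilibrium, the value function converges exponentially fast to a corrector. We determine what replaces this law for smooth driftless nonholonomic systems on Euclidean space. We assume Chow's condition, a uniformly convex cost of the control, and a single nondegenerate potential well, at which the vector fields are independent and have degree of nonholonomy $r\ge2$. Singular minimizers are allowed. We first prove that, up to a sublinear time lag and a stretched-exponential error, the value function is given by a static minimization involving the Ma\~n\'e potential. We deduce that its uniform distance from the corrector, on any ball centered at the well, is asymptotic to $\kappa T^{-1/(r-1)}$, and we identify $\kappa>0$. Then, we show that the rate at any given point is equivalent to the one-sided H\"older regularity of the corrector at that point, and that it is no faster than $1/T$ outside a null set. As a consequence, the corrector is locally H\"older continuous with the optimal exponent $2/r$.
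\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The convergence of solutions of Hamilton-Jacobi equations to stationary ones has been studied extensively since the works of Fathi \cite{Fa} and of Namah and Roquejoffre \cite{NR}. For Tonelli Hamiltonians on compact manifolds, the speed of convergence reflects the dynamics near the Aubry set. It is exponential if this set consists of hyperbolic equilibria \cite{IS}, and of order $1/T$ if hyperbolic periodic orbits are present as well \cite{CZ}. For the noncoercive Hamiltonians of nonholonomic control, a qualitative weak KAM theory was developed in \cite{AL,SM} on compact manifolds and in \cite{CM,CM2} on Euclidean space.

Our starting point is the paper \cite{CM} by Cannarsa and Mendico. Given vector fields $f_1,\dots,f_m$ on $\R^d$ satisfying Chow's condition, consider
\[
V_T(x)=\inf\Big\{\int_0^TL(\gamma,u)\,dt:\ \dot\gamma=\sum_{i=1}^mu_if_i(\gamma),\ \gamma(0)=x\Big\}.
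\]
When the potential $U=L(\cdot,0)$ confines minimizers, it is shown in \cite{CM} that $V_T/T$ converges to $\min L$, which we normalize to zero. A solution $\chi$ of the ergodic equation, Lipschitz continuous for the sub-Riemannian distance, is also constructed there by means of the discounted problem. The purpose of this paper is to describe the remainder $\chi-V_T$, both uniformly and at every point.

We work with smooth data and assume that $U$ has a unique minimum point $x^*$, that $Q=D^2U(x^*)$ is positive definite, and that $f_1(x^*),\dots,f_m(x^*)$ are independent, with $m<d$. The full list of hypotheses is in Section \ref{sec:set}. We denote by $r\ge2$ the degree of nonholonomy at $x^*$. Neither equiregularity nor the absence of singular minimizers is required. The major difficulty is that the linearized system at $x^*$ is not stabilizable, so that the characteristic flow is not hyperbolic.

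The first part of this work reduces the problem to a static one. Let $\Phi(x,y)$ be the Ma\~n\'e potential, that is, the least cost of joining $x$ to $y$ in free time, and set
\[
\Psi_T(x)=\inf_{y\in\R^d}\{\Phi(x,y)+TU(y)\}.
\]
Our main result, Theorem \ref{thm:main}, states that, for large $T$ and locally uniformly in $x$,
\begin{equation}\label{eq:i1}
\Psi_{T-CT^{1-\beta}}(x)-C\,2^{-T^\beta/r}\le V_T(x)\le\Psi_T(x),\qquad\beta=\frac1{10(r-1)}.
\end{equation}
Thus, it is essentially optimal to travel to a point close to $x^*$ and to stop there. Since the error is smaller than any power of $T$, formula \eqref{eq:i1} captures every algebraic rate, with its constant, at every point (Corollary \ref{cor:point}). It also yields the exact uniform law (Theorem \ref{thm:unif}):
\begin{equation}\label{eq:i2}
\lim_{T\to\infty}T^{\frac1{r-1}}\sup_{|x-x^*|\le R}\big(\chi(x)-V_T(x)\big)=\kappa\in(0,\infty),\qquad\forall\,R>0.
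\end{equation}
The constant $\kappa$ is computed from $Q$ and from an optimal control problem for the nilpotent approximation at $x^*$. In particular, the degree of nonholonomy can be read off the long-time behavior of the equation.

In the second part we show that speed of convergence and regularity of the corrector are the same property. By Theorem \ref{thm:equiv}, for every $x\in\R^d$ and every $\alpha\in(0,1]$,
\begin{equation}\label{eq:i3}
\chi(x)-V_T(x)=O\big(T^{-\frac\alpha{2-\alpha}}\big)\iff\exists\,A:\ \chi(\cdot)\ge\chi(x)-A|\cdot-x|^\alpha .
\end{equation}
It follows that $\chi$ is locally H\"older continuous on the whole of $\R^d$ with the optimal exponent $2/r$. By comparison, \cite{CM} gives the exponent $1/r_R$ on a ball, where $r_R$ is the largest degree of nonholonomy on that ball. Moreover, $\chi-V_T$ is $O(1/T)$ on a dense set, and it is eventually bounded below by a positive multiple of $1/T$ at each point outside a set of dimension at most $m$ (Theorem \ref{thm:lower}). For $r=2$ the pointwise rate is therefore exactly $1/T$ almost everywhere. For $r\ge3$ we do not decide whether the upper bound $O(1/T)$ holds almost everywhere.

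Both \eqref{eq:i1} and \eqref{eq:i3} rest on one construction, which rules out slow motion near the well. Among $d-m+2$ consecutive arcs of a trajectory, one can be deleted if the amplitudes of the others are suitably changed. To leading order, this preserves the displacement along Lie brackets as well as the cost of producing it, and it saves time.

We conclude by comparing our results with some work in control theory.
\begin{enumerate}
\item The exponential turnpike theorems of \cite{TZ,EGPZ} assume the Kalman condition or a linear bound for the cost of controllability. Both fail here. An error of order $1/T$ appears in \cite{Tr}, where it is caused by monotone coordinates on which the cost does not depend.
\item It was discovered in \cite{MW}, see also \cite[Proposition 1]{CGW}, that in certain three-dimensional nonholonomic examples with quadratic cost there are states arbitrarily close to the target from which it is optimal not to move. The manifold $N$ of Lemma \ref{lem:normal} is modeled on these states. In \cite{CGW} homogeneous approximations are used to design costs that avoid this phenomenon, whereas we keep the cost and compute its effect.
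\item For $r=2$, the Lipschitz continuity of $\chi$ is the counterpart of that of the squared distance in step two, proved in \cite{AL2}. Our proof is different and does not use Goh's condition.
\end{enumerate}

\medskip
\noindent The paper is organized as follows. Section \ref{sec:pre} contains notation and preliminaries. In Section \ref{sec:set} we state our assumptions and put the problem in normal form near the well. In Section \ref{sec:bounds} we derive a priori bounds. Formula \eqref{eq:i1} is proved in Section \ref{sec:rep}, and \eqref{eq:i2} in Section \ref{sec:unif}, where Abel means are also treated. Section \ref{sec:point} deals with pointwise rates and regularity. In Appendix \ref{sec:app} we show that a degenerate isolated well cannot restore uniform exponential convergence.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product, $\BR$ is the closed ball of center $0$ and radius $R$, and $M^\star$ is the transpose of a matrix $M$.
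\item $C$ and $c$ are positive constants that may change from line to line. Unless otherwise stated, they depend only on the data and on the radius $R$ of a ball containing the initial points. We write $a\asymp b$ if $ca\le b\le Ca$.
\item A function $\varphi$ is \emph{$\Lambda$-calm at $x$} if $\varphi(y)\ge\varphi(x)-\Lambda|y-x|$ for all $y\in\R^d$. As in Ekeland's principle, $\varphi$ is $\Lambda$-calm at every minimum point of $\varphi+\Lambda|\cdot-x_0|$, for any $x_0$.
\end{itemize}

\subsection{Nonholonomic systems and privileged coordinates}
Let $f_1,\dots,f_m$ be smooth vector fields on $\R^d$ and let $F=[f_1|\dots|f_m]$. A \emph{pair} $(\gamma,u)$ on an interval consists of a control $u\in L^2_{\rm loc}$ and an absolutely continuous solution of
\begin{equation}\label{eq:sys}
\dot\gamma=F(\gamma)u .
\end{equation}
Let $\Delta^s(x)$ be the span at $x$ of the brackets of the $f_i$ of length at most $s$. Chow's condition requires that, for every $x$, $\Delta^s(x)=\R^d$ for some $s$. The least such $s$ is the degree of nonholonomy at $x$. The sub-Riemannian distance $\dSR(x,y)$, the infimum of $\int|u|$ over pairs joining $x$ to $y$, is then finite and continuous.

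We shall use the following classical facts, which are valid at regular and singular points alike.

\begin{theorem}[{\bf Privileged coordinates}, \cite{Be}, {\cite[Chapter 2]{Je}}]\label{thm:priv}
Assume Chow's condition and let $r$ be the degree of nonholonomy at $0$. There are smooth coordinates $y_1,\dots,y_d$ centered at $0$ and integer weights $1\le w_j\le r$, with $\max_jw_j=r$, such that:
\begin{itemize}
\item[($i$)] $\Delta^s(0)$ is spanned by the $\partial_{y_j}$ with $w_j\le s$;
\item[($ii$)] $\dSR(0,y)\asymp\max_j|y_j|^{1/w_j}$ near $0$;
\item[($iii$)] if $\delta_\eps y=(\eps^{w_j}y_j)_j$, the fields $f_i^\eps=\eps(\delta_{1/\eps})_*f_i$ converge in $C^\infty_{\rm loc}$, as $\eps\downarrow0$, to polynomial fields $\widehat f_i$ satisfying Chow's condition.
\end{itemize}
\end{theorem}

\section{Settings and assumptions}\label{sec:set}

We place the well at $x^*=0$ and assume the following.
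\begin{itemize}
\item[{\bf (F)}] The fields $f_i$ are smooth, satisfy Chow's condition, and $|f_i(x)|\le c_f(1+|x|)$.
\item[{\bf (L1)}] $L\in C^2(\R^d\times\R^m)$ and $D_u^2L\ge\ell_1^{-1}I$ for some $\ell_1>0$.
\item[{\bf (L2)}] $L(x,u)\ge L(x,0)=:U(x)$ for all $(x,u)$.
\item[{\bf (L3)}] $U(0)=0$, $U(x)>0$ for $x\ne0$, and $\liminf_{|x|\to\infty}U(x)>0$.
\item[{\bf (ND)}] $L$ is smooth, $Q=D^2U(0)$ is positive definite, $m<d$, and $f_1(0),\dots,f_m(0)$ are linearly independent.
\end{itemize}
These assumptions are in force in Sections \ref{sec:set}--\ref{sec:point}. We let $r\ge2$ be the degree of nonholonomy at $0$ and set
\[
\theta=\frac1{r-1}\in(0,1].
\]
The \emph{cost} of a pair is $\int L(\gamma,u)\,dt$. For $T\in(0,\infty]$, $V_T(x)$ is the infimum of the cost over pairs on $[0,T)$ starting at $x$, and we put
\[
\chi=V_\infty,\qquad G_T=\chi-V_T\ge0 .
\]
We shall see in Corollary \ref{cor:abel} that $\chi$ is the limit of the discounted value functions, and so it is the corrector constructed in \cite{CM}. The Hamiltonian of the problem is
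\[
H(x,p)=\sup_{u\in\R^m}\{-\langle p,F(x)u\rangle-L(x,u)\}.
\]
We define $\Phi(x,y)$ as the infimum of the cost over pairs of finite duration from $x$ to $y$, and $\Psi_T(x)=\inf_y\{\Phi(x,y)+TU(y)\}$.

By {\bf (L1)} and {\bf (L2)},
\begin{equation}\label{eq:coer}
L(x,u)\ge U(x)+\frac{|u|^2}{2\ell_1}\ge c\sqrt{U(x)}\,|u| .
\end{equation}
On bounded sets we have $\Phi\le C\dSR$, so $\Phi$ is continuous by the triangle inequality. A pair of finite cost on $[0,\infty)$ comes arbitrarily close to $0$, hence $\chi=\Phi(\cdot,0)$. Since $L\ge0$ and one can rest at any point,
\begin{equation}\label{eq:easy}
V_T\le\Psi_T\le\chi .
\end{equation}
Finally, $L(x,u)\asymp|x|^2+|u|^2$ on bounded sets. Reaching $0$ in unit time, at constant speed, along an almost shortest curve, we obtain
\begin{equation}\label{eq:chiup}
\chi(x)\le C\dSR(x,0)^2\le C|x|^{2/r},\qquad\forall\,x\in\BR .
\end{equation}

Next, we choose coordinates adapted to both the system and the cost.

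\begin{lemma}[{\bf Normal form}]\label{lem:normal}
There are smooth coordinates $x=(\xi,z)\in\R^m\times\R^{d-m}$ centered at $0$, and a smooth invertible change of control $v=A(x)u$, in which \eqref{eq:sys} and $L$ read
\[
\dot\xi=v,\qquad\dot z=b(\xi,z)v,\qquad L=W(z)+K(\xi,v,z),
\]
and the following holds.
\begin{itemize}
\item[($i$)] $b(0,z)=0$ and $b(\xi,z)\xi=0$.
\item[($ii$)] $W(z)=U(0,z)$. Near $0$, $K$ is uniformly convex in $(\xi,v)$, and it vanishes together with its gradient where $(\xi,v)=0$.
\item[($iii$)] There are weights $2\le w_j\le r$, with $\max_jw_j=r$, such that, setting
\[
\delta_\eps(\xi,z)=\big(\eps\xi,(\eps^{w_j}z_j)_j\big),\qquad\|x\|=\max\big\{|\xi|,\max_j|z_j|^{1/w_j}\big\},
\]
we have $\dSR(x,0)\le C\|x\|$ near $0$. Moreover, the rescaled rows $b_j^\eps=\eps^{1-w_j}b_j\circ\delta_\eps$ converge in $C^1_{\rm loc}(\R^d)$ to polynomials $\widehat b_j$, and the system
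\begin{equation}\label{eq:nil}
\dot\xi=v,\qquad\dot z=\widehat b(\xi,z)v
\end{equation}
satisfies Chow's condition.
\end{itemize}
\end{lemma}

\begin{proof}
Near $0$, the set
\[
N=\{x:\ \langle DU(x),f_i(x)\rangle=0,\ i=1,\dots,m\}
\]
is a smooth submanifold whose tangent space at $0$ is the $Q$-orthogonal complement of $\Delta^1(0)$. Take privileged coordinates $(y',y'')$, where $y'$ collects those of weight one. Then $N$ is a graph $y'=g(y'')$ with $g(0)=0$. We define the new coordinates by the local diffeomorphism
\[
\Theta(\xi,z)=\exp\Big(\sum_i\xi_if_i\Big)(g(z),z).
\]
The curves $s\mapsto(s\xi,z)$ are integral curves of $\sum_i\xi_if_i$. Thus, in the new coordinates, $F(\xi,z)\xi=(\xi,0)$ and $f_i(0,z)=\partial_{\xi_i}$. Let $A$ consist of the first $m$ rows of $F$ and write the remaining rows as $bA$. Then $A(0,z)=I$ and $A\xi=\xi$, which gives ($i$).

By the definition of $N$ we have $D_\xi U(0,z)=0$, and $D_uL(\cdot,0)\equiv0$ by {\bf (L2)}. The Hessian of $K=L-W$ in $(\xi,v)$ at the origin is block diagonal and positive definite. This proves ($ii$).

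Since the weights of $y''$ are at least $2$, Theorem \ref{thm:priv} shows that $\delta_{1/\eps}\circ\Theta\circ\delta_\eps$ converges in $C^\infty$, on a fixed neighborhood of $0$, to the local diffeomorphism $(\xi,z)\mapsto\exp(\sum_i\xi_i\widehat f_i)(0,z)$. This gives the bound on $\dSR$. It also shows that the rescaled fields, computed in the new coordinates, converge near $0$ to fields diffeomorphic to the $\widehat f_i$. Hence the Taylor series of $b_j$ has no monomial of weighted degree less than $w_j-1$, and $b_j^\eps$ converges on all compact sets to the part $\widehat b_j$ of degree $w_j-1$. Chow's condition for \eqref{eq:nil} holds near $0$, and so everywhere by homogeneity.
\end{proof}

The Euclidean norms in the old and new coordinates are equivalent near $0$, and we use the same symbol for both. We fix $\varrho>0$ so small that the lemma applies on
\[
\OO=\{|\xi|,|v|,|z|\le2\varrho\},\qquad\text{and we set}\quad\OO'=\{|\xi|,|v|,|z|\le\varrho\}.
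\]
On $\OO$ we have
\begin{equation}\label{eq:K}
\begin{gathered}
K\asymp|\xi|^2+|v|^2,\qquad|bv|+|D_z(bv)|+|D_zK|\le CK,\\
W(z)\asymp|z|^2,\qquad|W(z+h)-W(z)|\le C|h|(|z|+|h|).
\end{gathered}
\end{equation}
Let $K_0(\xi,v)$ be the quadratic part of $K$ at the origin and let $B(\xi,v)$ be the bilinear part of $b(\xi,0)v$. Then $B(\xi,\xi)=0$ and
\begin{equation}\label{eq:taylor}
|K-K_0|+|bv-B|\le C(|\xi|+|v|+|z|)(|\xi|^2+|v|^2).
\end{equation}
By ($i$), $z$ does not change when $\xi$ moves radially. In particular, a \emph{radial move} joins $(\xi,z)$ to $(0,z)$ in unit time with cost at most $C(|\xi|^2+|z|^2)$.

\section{Bounds for optimal trajectories}\label{sec:bounds}

Given an optimal pair $(\gamma,u)$ for $V_T(x)$, we always write
\[
e(t)=\int_t^TL(\gamma,u)\,ds,\qquad I(t)=\int_0^t|\gamma|\,ds .
\]
The first estimates follow from a standard differential inequality.

\begin{lemma}\label{lem:apriori}
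Let $x\in\BR$ and $T\in[1,\infty]$. Optimal pairs for $V_T(x)$ exist, and each of them satisfies
\begin{gather}
|\gamma|\le C,\qquad|u|\le C|\gamma|\ \text{ a.e.},\qquad\max_J|\gamma|^2\le C\int_JL\,dt,\label{eq:point}\\
e(t)\le C(1+t)^{-\theta},\qquad I(t)\le C(1+t)^{\frac12-\frac\theta4},\label{eq:tail}
\end{gather}
where $J\subset[0,T]$ is any compact interval of length at least $1$. Moreover, for finite $T$,
\begin{equation}\label{eq:rough}
G_T(x)\le CT^{-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
We have $V_T(x)\le C$ by \eqref{eq:chiup}. Outside $\overline B_{R+1}$, \eqref{eq:coer} gives $\frac d{dt}\log(1+|\gamma|)\le C|u|\le CL$. So trajectories of bounded cost are bounded. Existence follows from the direct method, with a diagonal argument if $T=\infty$.

By uniform convexity,
\[
2L(y,u/2)\le L(y,u)+U(y)-\frac{|u|^2}{4\ell_1}.
\]
If $|u|^2>4\ell_1U(\gamma)$ on a set of positive finite measure, running at half speed on that set would produce a longer pair with smaller cost. Its restriction to $[0,T)$ would contradict optimality. Hence $|u|\le C|\gamma|$ and $|\dot\gamma|\le C|\gamma|$. The values of $|\gamma|$ on a unit interval are thus comparable, and \eqref{eq:point} follows.

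By dynamic programming and \eqref{eq:chiup},
\[
e(t)\le\chi(\gamma(t))\le C|\gamma(t)|^{2/r}\le C(-e'(t))^{1/r}.
\]
Integrating $e'\le-ce^r$ gives the bound on $e$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
\int_t^s|\gamma|\le C\sqrt{(s-t)e(t)}\qquad(t\le s\le T),
\end{equation}
and a sum over dyadic intervals gives the bound on $I$. Finally, take $s\in[T/2,T]$ with $U(\gamma(s))\le2e(T/2)/T$. Then
\[
\chi(x)\le V_T(x)+\chi(\gamma(s))\le V_T(x)+CT^{-(1+\theta)/r},
\]
and $(1+\theta)/r=\theta$.
\end{proof}

These bounds do not control $\int|u|$ uniformly in $T$, so Gronwall's lemma cannot be applied directly to \eqref{eq:sys}. The normal form overcomes this difficulty.

\begin{definition}
Given $t_0,C_0\ge1$, a pair on a bounded interval $[0,s]$ is \emph{tame} if $|\gamma|+|u|\le C_0$ a.e., $(\xi,v,z)\in\OO'$ a.e. after time $t_0$, and the integral of $K$ after time $t_0$ is at most $C_0$.
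\end{definition}

By Lemma \ref{lem:apriori} we can fix $t_0$ and $C_0$, depending on $R$, so that optimal pairs starting in $\BR$ are tame on bounded intervals, even with $C_0-1$ in place of $C_0$.

\begin{lemma}\label{lem:shift}
There is $h_0>0$ with the following property. Let $(\gamma,u)$ be tame on $[0,s]$ and let $|h|\le h_0$. Consider one of the conditions
\begin{itemize}
\item[($i$)] $t_0\le a\le s$, $h\in\R^{d-m}$, and $\widetilde\gamma(a)=(\xi(a),z(a)+h)$;
\item[($ii$)] $a=0$, $s\ge t_0$, $h\in\R^{d-m}$, and $\widetilde\gamma(s)=(\xi(s),z(s)+h)$;
\item[($iii$)] $a=0$, $h\in\R^d$, and $\widetilde\gamma(0)=\gamma(0)+h$.
\end{itemize}
Then there is a pair $(\widetilde\gamma,\widetilde u)$ on $[a,s]$ satisfying that condition, such that $|\widetilde\gamma-\gamma|\le C|h|$ and
\[
\int_a^sL(\widetilde\gamma,\widetilde u)\le\int_a^sL(\gamma,u)+C|h|\Big(1+\int_a^s|\gamma|\Big)+Cs|h|^2 .
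\]
\end{lemma}

\begin{proof}
In cases ($i$) and ($ii$), keep $\xi$ unchanged after time $t_0$, and solve $\dot{\widetilde z}=b(\xi,\widetilde z)v$ with the prescribed initial or final value. By \eqref{eq:K}, $|\frac d{dt}(\widetilde z-z)|\le CK|\widetilde z-z|$. Since $\int K\le C_0$, we get $|\widetilde z-z|\le C|h|$, and the new pair stays in $\OO$. The running cost changes by at most $C|h|(K+|z|+|h|)$. This proves ($i$). For ($ii$), continue backward on $[0,t_0]$ with the control $u$; on this bounded interval, state and cost change by $O(|h|)$.

For ($iii$), use the control $u$ on $[0,t_0]$. On $[t_0,t_0+1]$ take
\[
\widetilde\xi(t)=\xi(t)+(t_0+1-t)\big(\widetilde\xi(t_0)-\xi(t_0)\big).
\]
Up to time $t_0+1$, state, control and cost change by $O(|h|)$. From then on, apply ($i$).
\end{proof}

In particular, by ($iii$), $V_T$ is continuous for each finite $T\ge1$.

\section{Asymptotic representation formula}\label{sec:rep}

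In this section we prove \eqref{eq:i1}. We begin with the construction announced in the introduction. Its linear algebra is that of Carath\'eodory's theorem on convex hulls.

\begin{lemma}[{\bf Shortcut}]\label{lem:short}
There are $S_0,\rho_0>0$ with the following property. Let $(\gamma,u)$ be optimal for $V_T(x)$, with $x\in\BR$ and $T\in[1,\infty]$. Let $[t,t+\ell]\subset[t_0,T]$ and $S_0\le S\le\ell/S_0$. Set
\[
\sigma=\frac{2e(t)}\ell,\qquad\rho=\sqrt{S\sigma},
\]
and suppose $\rho\le\rho_0$. Then there are times $a<a'$ in $[t,t+\ell]$, a number $\tau\in[S/2,3S]$, and a pair $(\widetilde\gamma,\widetilde u)$ on $[a,a'-\tau]$ from $\gamma(a)$ to a point $(\xi(a'),z(a')+h)$, such that
\begin{gather}
|\gamma(a)|^2\le C\sigma,\qquad|h|\le C\rho^3,\label{eq:s1}\\
\int_a^{a'-\tau}L(\widetilde\gamma,\widetilde u)\le\int_a^{a'}L(\gamma,u)-\tau W(z(a))+C\sigma+CS\rho^3 .\label{eq:s2}
\end{gather}
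Moreover, $a'-a\le CS$, and $\gamma|_{[0,a]}$ followed by $\widetilde\gamma$ is tame.
\end{lemma}

\begin{proof}
Let $n=d-m+2$ and $S_0=4n+2$. The interval $[t,t+\ell]$ contains at least $\ell/(S_0S)$ nonoverlapping intervals of length $(2n+1)S$. On one of them, say $J$, we have $\int_JL\le(2n+1)S\sigma$. By \eqref{eq:point},
\begin{equation}\label{eq:small}
|\xi|+|v|+|z|\le C\rho\ \text{ on }J,\qquad\int_J(|\xi|^2+|v|^2)\le C\rho^2 .
\end{equation}
Split $J$ into $2n+1$ intervals of length $S$. In the first, the third, and so on, choose times $s_0<\dots<s_n$ with $|\gamma(s_k)|^2\le C\sigma$. Put $a=s_0$, $a'=s_n$ and $J_k=[s_{k-1},s_k]$, so that $S\le|J_k|\le3S$.

The $n$ vectors
\[
X_k=\int_{J_k}\big(B(\xi,v),K_0(\xi,v)\big)\,dt\in\R^{d-m+1}
\]
are linearly dependent. So there are $c_1,\dots,c_n\in[-1,1]$ and an index $j$ such that
\[
\sum_kc_kX_k=0,\qquad c_j=-1 .
\]
Define $\widetilde\xi$ by starting at $\xi(a)$, running in order through the arcs
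\[
\sqrt{1+c_k}\;\xi|_{J_k},\qquad k\ne j,
\]
and ending at $\xi(a')$. Fill each of the $n$ gaps by two radial segments, to and from the origin, each traversed in unit time. The duration of $\widetilde\xi$ is $a'-a-\tau$, where $\tau=|J_j|-2n\in[S/2,3S]$.

Let $\widetilde v$ be the derivative of $\widetilde\xi$. On the radial segments $B$ vanishes and $K_0\le C\sigma$. Since $B$ and $K_0$ are quadratic and $\sum_k(1+c_k)X_k=\sum_kX_k$, we obtain
\begin{equation}\label{eq:same}
\int B(\widetilde\xi,\widetilde v)=\int_a^{a'}B(\xi,v),\qquad\int K_0(\widetilde\xi,\widetilde v)\le\int_a^{a'}K_0(\xi,v)+C\sigma .
\end{equation}
Let $\widetilde z$ solve $\dot{\widetilde z}=b(\widetilde\xi,\widetilde z)\widetilde v$ with $\widetilde z(a)=z(a)$. By \eqref{eq:K}, both $z$ and $\widetilde z$ stay within $C\rho^2$ of $z(a)$. Thus the new pair satisfies the bounds \eqref{eq:small} too, and the concatenation is tame if $\rho_0$ is small.

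By \eqref{eq:taylor}, replacing $bv$ by $B$ and $K$ by $K_0$ changes the integrals along either pair by $O(\rho^3)$. Furthermore, $W=W(z(a))+O(\rho^3)$ along both pairs. So \eqref{eq:same} yields \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

The time saved by the shortcut can be spent later, at a point where the potential is lower. Hence, at time $a$, the level $W(z)$ cannot be much higher than the average future cost.

\begin{proposition}\label{prop:level}
In the setting of Lemma \ref{lem:short}, suppose $t+\ell<T$. Let $E=e(t+\ell)/(T-t-\ell)$, with $E=0$ if $T=\infty$.
\begin{itemize}
\item[($i$)] If $T<\infty$, then
\[
W(z(a))\le E+\frac{C\sigma}S\Big(1+S^2\rho+S\rho\sqrt{Te(t)}+TS\rho^4\Big).
\]
\item[($ii$)] If $V_T$ is $\Lambda$-calm at $x$, then
\[
W(z(a))\le E+\frac{C\sigma}S\Big(1+S^2\rho+S\rho\big(\Lambda+\sqrt{t+\ell}\,\big)+(t+\ell)S\rho^4\Big).
\]
\end{itemize}
\end{proposition}

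\begin{proof}
If $T<\infty$, fix $s\in[t+\ell,T]$ with $U(\gamma(s))\le E$.

($i$) Follow $\gamma$ up to time $a$, then the shortcut, and then the copy of $\gamma|_{[a',T]}$ shifted by $h$ given by Lemma \ref{lem:shift}($i$). Insert a rest of duration $\tau$ at the point corresponding to $\gamma(s)$, where the potential is at most $E+C|h|$. The total duration is $T$. By optimality, \eqref{eq:s2} and \eqref{eq:CS},
\[
\tau W(z(a))\le\tau(E+C|h|)+C\sigma+CS\rho^3+C|h|\big(1+\sqrt{Te(t)}\big)+CT|h|^2 .
\]
Divide by $\tau$ and use $|h|\le C\rho^3$ and $\rho^2=S\sigma$.

($ii$) Consider $\gamma|_{[0,a]}$ followed by the shortcut. The integral of its norm is at most $C(\sqrt{t+\ell}+S)$. Lemma \ref{lem:shift}($ii$), applied with $-h$, turns it into a pair that ends exactly at $\gamma(a')$ and starts at some $\widetilde x$ with $|\widetilde x-x|\le C|h|$. Continue along $\gamma$, resting for time $\tau$ at $\gamma(s)$ if $T<\infty$. This gives
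\begin{multline*}
V_T(\widetilde x)\le V_T(x)-\tau W(z(a))+\tau E+C\sigma+CS\rho^3\\
+C|h|\big(\sqrt{t+\ell}+S\big)+C(t+\ell)|h|^2 .
\end{multline*}
Since $V_T(\widetilde x)\ge V_T(x)-C\Lambda|h|$, we conclude as before.
\end{proof}

\begin{theorem}[{\bf Asymptotic representation formula}]\label{thm:main}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}, and let $\beta=\frac1{10(r-1)}$. For any $R>0$ there are $C_R,T_R>0$ such that, for all $x\in\BR$ and all finite $T\ge T_R$,
\[
\Psi_{T-C_RT^{1-\beta}}(x)-C_R\,2^{-T^\beta/r}\le V_T(x)\le\Psi_T(x).
\]
\end{theorem}

\begin{proof}
In view of \eqref{eq:easy}, only the first inequality needs a proof. Let $(\gamma,u)$ be optimal for $V_T(x)$ and set
\[
\ell=T^{1-2\beta},\qquad S=T^{3\beta},\qquad M=\lfloor T^\beta\rfloor .
\]
Note that $(M+1)\ell\le2T^{1-\beta}$. We distinguish two cases.

Suppose first that $e((j+1)\ell)\le\frac12e(j\ell)$ for $j=1,\dots,M$. At $s=(M+1)\ell$, \eqref{eq:point} gives $|\gamma(s)|^2\le C2^{-M}$. Therefore
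\[
\chi(x)\le V_T(x)+\chi(\gamma(s))\le V_T(x)+C2^{-M/r},
\]
and we are done by \eqref{eq:easy}.

Otherwise, there is $t=j\ell$, with $1\le j\le M$, such that $e(t)<2e(t+\ell)$. Since $\theta=10\beta$ and $\beta\le\frac1{10}$, \eqref{eq:tail} gives
\[
e(t)\le C\ell^{-\theta}\le CT^{-8\beta},\qquad\rho=\sqrt{2Se(t)/\ell}\le CT^{-\frac12-\frac32\beta}.
\]
So Lemma \ref{lem:short} applies for large $T$, and
\[
S^2\rho\le CT^{\frac92\beta-\frac12},\qquad S\rho\sqrt{Te(t)}\le CT^{-\frac52\beta},\qquad TS\rho^4\le CT^{-1-3\beta}
\]
are all bounded. Moreover, $e(t)<2e(t+\ell)\le2e(a)$, so $\sigma\le4e(a)/\ell$. Let $y=(0,z(a))$. By Proposition \ref{prop:level}($i$),
\[
U(y)\le\frac{e(a)}{T-2T^{1-\beta}}+\frac{Ce(a)}{\ell S}\le\big(1+CT^{-\beta}\big)\frac{e(a)}T .
\]
On the other hand, following $\gamma$ up to time $a$ and then making a radial move, we find by \eqref{eq:s1}
\[
\Phi(x,y)\le V_T(x)-e(a)+C\sigma\le V_T(x)-\big(1-CT^{-\beta}\big)e(a).
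\]
For $C_R$ large enough, the last two estimates give
\[
\Phi(x,y)+\big(T-C_RT^{1-\beta}\big)U(y)\le V_T(x).\qedhere
\]
\end{proof}

As a first consequence, all algebraic rates at $x$ are determined by the behavior of $\Phi(x,\cdot)$ at the well.

\begin{corollary}\label{cor:point}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}. For $x\in\R^d$ and $\alpha\in(0,2)$, let
\[
A=\limsup_{y\to0}\frac{(\Phi(x,0)-\Phi(x,y))_+}{\langle Qy,y\rangle^{\alpha/2}}\in[0,\infty].
\]
Then
\[
\limsup_{T\to\infty}T^{\frac\alpha{2-\alpha}}\big(\chi(x)-V_T(x)\big)=\frac{2-\alpha}{2\alpha}(\alpha A)^{\frac2{2-\alpha}}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} we may replace $\chi(x)-V_T(x)$ by
\[
\chi(x)-\Psi_T(x)=\sup_y\{\Phi(x,0)-\Phi(x,y)-TU(y)\}.
\]
The claimed value is $\sup_{s>0}(As^\alpha-s^2/2)$. As $T\to\infty$, only an arbitrarily small neighborhood of $0$ contributes to the supremum over $y$, and there $U(y)=(\frac12+o(1))\langle Qy,y\rangle$. The substitution $\langle Qy,y\rangle^{1/2}=sT^{-1/(2-\alpha)}$ gives the upper bound. For the lower bound, which is trivial if $A=0$, take $y_k\to0$ realizing $A$, fix $s>0$, and define $T_k$ by the same relation.
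\end{proof}

\section{Uniform rate of convergence: application to Abel means}\label{sec:unif}

In order to compute the uniform error we need the profile of $\chi$ at the well. Define
\[
\widehat\chi(x)=\inf\int_0^\tau K_0(\xi,v)\,dt,
\]
the infimum being over all $\tau>0$ and all bounded controls steering \eqref{eq:nil} from $x$ to $0$ in time $\tau$. By Chow's condition, $\widehat\chi$ is finite and continuous, and $\widehat\chi(0)=0$. Observe that $z$ does not appear in the integrand.

\begin{lemma}\label{lem:profile}
We have $\widehat\chi(x)\ge c\|x\|^2$, and $\eps^{-2}\chi\circ\delta_\eps\to\widehat\chi$ locally uniformly as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
The functions $b_j^\eps$ are bounded in $C^1$ on compact sets and vanish for $\xi=0$. By scaling,
\[
|b_j(x)|\le C|\xi|\,\|x\|^{w_j-2}
\]
near $0$, and $\widehat b_j$ satisfies the same bound everywhere. Consider a trajectory that tends to $0$, either of \eqref{eq:nil} or of the original system near $0$. Put $\mu=\sup\|\gamma\|$ and $k=\int(|\xi|^2+|v|^2)$. Integrating backward from the end, we get $|\xi|^2\le k$ and $|z_j|\le C\mu^{w_j-2}k$. Hence
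\begin{equation}\label{eq:growth}
\sup\|\gamma\|^2\le C\int(|\xi|^2+|v|^2).
\end{equation}
This proves the first assertion. For the second, let $x_\eps\to x$.

Let $v$ be a bounded control steering \eqref{eq:nil} from $x$ to $0$ in time $\tau$, along $(\xi,z)$. Apply $\eps v$ to the original system, in normal form, starting at $\delta_\eps x_\eps$. After rescaling by $\delta_{1/\eps}$, the trajectory converges uniformly to $(\xi,z)$. Since $W=O(\eps^4)$ along it, its cost is $\eps^2(\int_0^\tau K_0+o(1))$. At its final point $\|\cdot\|=o(\eps)$, so $\chi=o(\eps^2)$ there by \eqref{eq:chiup}. Thus $\limsup\eps^{-2}\chi(\delta_\eps x_\eps)\le\widehat\chi(x)$.

Conversely, let $\gamma$ be optimal for $\chi(\delta_\eps x_\eps)$, which is $O(\eps^2)$. By \eqref{eq:point} and \eqref{eq:growth}, $\|\gamma\|+|v|\le C\eps$ at all times. So $(\xi^\eps,z^\eps)=\delta_{1/\eps}\gamma$ is uniformly bounded and tends to $0$ as $t\to\infty$. With $v^\eps=v/\eps$, it satisfies
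\[
\dot z^\eps=b^\eps(\xi^\eps,z^\eps)v^\eps,\qquad\int_0^\infty(|\xi^\eps|^2+|v^\eps|^2)\le C .
\]
On compact sets, $|b^\eps-\widehat b|\le o(1)|\xi|$ and $|D_z\widehat b|\le C|\xi|$. By Gronwall's lemma with the integrable weight $|\xi^\eps||v^\eps|$, the solution of \eqref{eq:nil} from $x_\eps$ with control $v^\eps$ stays within $o(1)$ of $(\xi^\eps,z^\eps)$ for all times. Stopping it at a large time, and using the continuity of $\widehat\chi$ at $0$ and \eqref{eq:taylor}, we obtain
\[
\widehat\chi(x_\eps)\le\int_0^\infty K_0(\xi^\eps,v^\eps)+o(1)\le(1+C\eps)\,\eps^{-2}\chi(\delta_\eps x_\eps)+o(1).\qedhere
\]
\end{proof}

Let $P$ be the differential at $0$ of the change from the original coordinates to $(\xi,z)$. Let $\Pi$ be the projection that sets to zero all components of weight less than $r$. For $\eta\in\R^d$, the image under $\delta_{1/\eps}$ of the point with original coordinates $\eps^r\eta$ tends to $\Pi P\eta$. By the lemma,
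\begin{equation}\label{eq:psi}
\psi(\eta):=\lim_{s\downarrow0}s^{-2/r}\chi(s\eta)=\widehat\chi(\Pi P\eta)
\end{equation}
locally uniformly. The function $\psi$ is continuous, positively homogeneous of degree $2/r$, and not identically zero.

\begin{theorem}[{\bf Exact uniform rate}]\label{thm:unif}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}. Then, for any $R>0$,
\[
\lim_{T\to\infty}T^{\frac1{r-1}}\sup_{\BR}(\chi-V_T)=\kappa:=\max_{\eta\in\R^d}\Big\{\psi(\eta)-\frac12\langle Q\eta,\eta\rangle\Big\}\in(0,\infty).
\]
\end{theorem}

\begin{proof}
The bounds on $\kappa$ follow from the homogeneity of $\psi$. For $x\in\BR$ and large $T$, only points $y\in\BR$ matter in the definition of $\Psi_T(x)$. We have $\chi(x)-\Phi(x,y)\le\chi(y)$, with equality if $x=y$. Therefore
\begin{equation}\label{eq:max}
\sup_{\BR}(\chi-\Psi_T)=\max_{\BR}(\chi-TU).
\end{equation}
Let $s=T^{-r/(2r-2)}$, so that $s^{2/r}=Ts^2=T^{-\theta}$. By \eqref{eq:chiup}, the maximum is attained at some $y=s\eta$ with $|\eta|\le C$. By \eqref{eq:psi}, it equals $(\kappa+o(1))T^{-\theta}$. Theorem \ref{thm:main} completes the proof.
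\end{proof}

\begin{example}[{\bf Heisenberg group}]
Consider the system $\dot\xi=u\in\R^2$, $\dot z=u_1\xi_2-u_2\xi_1$, with $L=\frac12(|u|^2+|\xi|^2+z^2)$. It is already in normal form, and $r=2$. We have $K_0\ge|\xi||u|\ge|\dot z|$, with equality on circles centered at $\xi=0$ and run at unit angular speed. Such a circle can be entered and left at a cost that vanishes with its radius. Hence $\widehat\chi(0,z)=|z|$, $\kappa=\frac12$, and
\[
\sup_{\BR}(\chi-V_T)=\frac1{2T}+o\Big(\frac1T\Big).
\]
\end{example}

We now turn to the discounted value function
\[
v_\lambda(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt:\ \gamma(0)=x\Big\}.
\]

\begin{corollary}\label{cor:abel}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}, and let $R>0$. If $r\ge3$, then
\[
\sup_{\BR}|\chi-v_\lambda|\asymp\lambda^{\frac1{r-1}}\quad\text{as }\lambda\downarrow0 .
\]
If $r=2$, this quantity lies between $c\lambda$ and $C\lambda|\log\lambda|$ for small $\lambda$.
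\end{corollary}

\begin{proof}
Clearly $v_\lambda\le\chi$. Fubini's theorem gives $v_\lambda\ge\int_0^\infty\lambda e^{-\lambda T}V_T\,dT$, and the upper bounds follow from $G_T\le C(1+T)^{-\theta}$. For the lower bounds, use $v_\lambda\le U/\lambda$ and the estimate of the maximum in \eqref{eq:max} with $T=1/\lambda$.
\end{proof}

\section{Pointwise rates and regularity of the corrector}\label{sec:point}

Corollary \ref{cor:point} describes the rate at $x$ through a property at the other end of the optimal trajectories. In order to bring this information back to $x$, we need a bound on $I$ that does not depend on the horizon. Such a bound holds at calm points.

\begin{lemma}\label{lem:calm}
There is $\Lambda_0\ge1$, depending on $R$, with the following property. Let $T\in[1,\infty]$ and $\Lambda\ge\Lambda_0$, and suppose $V_T$ is $\Lambda$-calm at $x\in\BR$. Then every optimal pair for $V_T(x)$ satisfies
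\begin{align}
&I(T)\le C\Lambda,\quad Te(T/2)\le C\Lambda^2&&\text{if }T<\infty,\label{eq:c1}\\
&I(\infty)\le C\Lambda^{1-\theta/6}&&\text{if }T=\infty.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
If $T<4\Lambda^2$, then \eqref{eq:c1} follows from \eqref{eq:tail}. So let $T\ge4\Lambda^2$, and set
\[
q(t)=\sqrt{te(t)},\qquad\omega(t)=\frac tT+t^{-\theta/3}.
\]
Fix a finite $t$ with $\Lambda^2\le t\le T/4$. If $\Lambda_0$ is large, Lemma \ref{lem:short} applies with $\ell=t$ and $S=t^{\theta/3}$, because $\rho\le Ct^{-\frac12-\frac\theta3}$ by \eqref{eq:tail}. As $\Lambda\le\sqrt t$, the bracket in Proposition \ref{prop:level}($ii$) is bounded. Also, $E\le2e(t)/T$. We thus find $a\in[t,2t]$ with
\[
|z(a)|^2\le C\omega(t)\frac{e(t)}t,\qquad|\xi(a)|^2\le C\frac{e(t)}t .
\]

Apply Lemma \ref{lem:shift}($ii$) to $\gamma|_{[0,a]}$ with $h=-z(a)$, and then move radially to $0$. We obtain a point $\widetilde x$ with $|\widetilde x-x|\le C|z(a)|$ and
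\begin{equation}\label{eq:land}
\chi(\widetilde x)\le V_T(x)-e(a)+C|z(a)|(1+I(a))+Ca|z(a)|^2+C|\xi(a)|^2 .
\end{equation}
On the other hand, $\chi(\widetilde x)\ge V_T(\widetilde x)\ge V_T(x)-C\Lambda|z(a)|$. Multiplying by $t$, and using $e(2t)\le e(a)$ and $1/t\le\omega(t)\le2$, we get
\[
q(2t)^2\le C\sqrt{\omega(t)}\;q(t)\big(\Lambda+I(2t)+q(t)\big).
\]

Let $s_k=2^k\Lambda^2$ and $M_k=\Lambda+\sum_{i=0}^kq(s_i)$. By \eqref{eq:tail} and \eqref{eq:CS}, $M_0\le C\Lambda$ and $I(s_{k+1})\le CM_k$. Hence, as long as $s_k\le T/4$,
\[
M_{k+1}-M_k=q(s_{k+1})\le C\omega(s_k)^{1/4}M_k .
\]
The sum of $\omega(s_k)^{1/4}$ over these indices is bounded by two geometric series, independently of $T$ and $\Lambda$. Therefore
\begin{equation}\label{eq:rec}
M_{k+1}\le C\Lambda,\qquad q(s_{k+1})\le C\Lambda\,\omega(s_k)^{1/4}.
\end{equation}
If $T<\infty$, the last $s_{k+1}$ lies in $(T/4,T/2]$, and \eqref{eq:c1} follows from \eqref{eq:rec} and \eqref{eq:CS}. If $T=\infty$, then
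\[
I(\infty)\le I(2\Lambda^2)+C\sum_{k\ge0}q(s_{k+1})\le C\Lambda^{1-\theta/2}+C\Lambda\sum_{k\ge0}s_k^{-\theta/12},
\]
which gives \eqref{eq:c2}.
\end{proof}

\begin{theorem}[{\bf Rate of convergence and regularity}]\label{thm:equiv}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}. For $x\in\BR$ and $\alpha\in(0,1]$, the following are equivalent:
\begin{itemize}
\item[($i$)] there is $A_1$ such that $\chi(y)\ge\chi(x)-A_1|y-x|^\alpha$ for all $y\in\R^d$;
\item[($ii$)] there is $A_2$ such that $\chi(x)-V_T(x)\le A_2T^{-\frac\alpha{2-\alpha}}$ for all $T\ge1$.
\end{itemize}
Each constant can be bounded in terms of the other, $\alpha$, $R$ and the data. For $\alpha=1$, these properties hold on a dense subset of $\R^d$.
\end{theorem}

\begin{proof}
Set
\[
g(\Lambda)=\sup_y\{\chi(x)-\chi(y)-\Lambda|y-x|\}\ge0 .
\]
For $T\in[1,\infty]$, the function $V_T+\Lambda|\cdot-x|$ has a minimum point $x_T$, at which $V_T$ is $\Lambda$-calm. Since $V_T\ge0$, we have $|x_T-x|\le\chi(x)/\Lambda$. With $T=\infty$, this proves the density of the points satisfying ($i$) for $\alpha=1$. From now on $\Lambda$ is large, so that Lemma \ref{lem:calm} applies at $x_T\in\overline B_{R+1}$.

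$(i)\Rightarrow(ii)$. It suffices to consider large $T$. Let $\gamma$ be optimal for $V_T(x_T)$, and choose $a\in[T/2,T]$ with $U(\gamma(a))\le2e(T/2)/T$. Then $|\gamma(a)|$ is small by \eqref{eq:tail}, and $|\gamma(a)|\le C\Lambda/T$ by \eqref{eq:c1}. The construction leading to \eqref{eq:land}, together with $I(T)\le C\Lambda$, gives a point $\widetilde x$ with
\[
|\widetilde x-x_T|\le\frac{C\Lambda}T,\qquad\chi(\widetilde x)\le V_T(x_T)+\frac{C\Lambda^2}T .
\]
Since $V_T(x_T)+\Lambda|x_T-x|\le V_T(x)$, we deduce
\[
\chi(x)-g(\Lambda)\le\chi(\widetilde x)+\Lambda|\widetilde x-x|\le V_T(x)+\frac{C\Lambda^2}T .
\]
If $\alpha=1$, then $g(\Lambda)=0$ for a fixed large $\Lambda$, and ($ii$) follows. If $\alpha<1$, then $g(\Lambda)\le A_1^{1/(1-\alpha)}\Lambda^{-\alpha/(1-\alpha)}$, and we take $\Lambda=T^{(1-\alpha)/(2-\alpha)}$.

$(ii)\Rightarrow(i)$. Let $\delta=|x_\infty-x|$, so that $\chi(x_\infty)=\chi(x)-g(\Lambda)-\Lambda\delta$. If $\delta=0$, then $g(\Lambda)=0$. Suppose $\delta>0$. Apply Lemma \ref{lem:shift}($iii$) to the restriction to $[0,T]$ of an optimal pair for $\chi(x_\infty)$. By \eqref{eq:c2},
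\[
V_T(x)\le\chi(x_\infty)+C\Lambda^{1-\theta/6}\delta+C_1T\delta^2 .
\]
For large $\Lambda$ the middle term is at most $\Lambda\delta/2$. Choosing $T=\Lambda/(4C_1\delta)\ge1$, we obtain
\[
g(\Lambda)+\frac{\Lambda\delta}4\le G_T(x)\le A_2\Big(\frac{4C_1\delta}\Lambda\Big)^{\frac\alpha{2-\alpha}} .
\]
If $\alpha=1$, this is impossible when $\Lambda^2>16C_1A_2$. Hence $g(\Lambda)=0$ for such $\Lambda$, which is ($i$). If $\alpha<1$, it gives first $\delta\le C\Lambda^{-1/(1-\alpha)}$ and then $g(\Lambda)\le C\Lambda^{-\alpha/(1-\alpha)}$, where $C$ now depends on $A_2$ and $\alpha$ too. For $y$ close to $x$, the choice $\Lambda=|y-x|^{\alpha-1}$ yields
\[
\chi(x)-\chi(y)\le g(\Lambda)+\Lambda|y-x|\le C|y-x|^\alpha .
\]
For the remaining $y$, use $\chi\ge0$.
\end{proof}

The characteristic system of the problem is
\begin{equation}\label{eq:ham}
\dot\gamma=-D_pH(\gamma,p),\qquad\dot p=D_xH(\gamma,p),
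\end{equation}
and $H$ is smooth by {\bf (L1)} and {\bf (ND)}.

\begin{corollary}[{\bf Optimal regularity}]\label{cor:reg}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}.
\begin{itemize}
\item[($i$)] $\chi\in C^{0,2/r}_{\rm loc}(\R^d)$, and no larger exponent is possible near $0$. In particular, $\chi$ is locally Lipschitz continuous if and only if $r=2$.
\item[($ii$)] If $r\le3$, every optimal trajectory for $\chi$ is, on each bounded interval, the projection of a solution of \eqref{eq:ham}. In particular, it is smooth.
\end{itemize}
\end{corollary}

\begin{proof}
For $\alpha=2/r$ we have $\alpha/(2-\alpha)=\theta$. By \eqref{eq:rough}, property ($ii$) of Theorem \ref{thm:equiv} holds uniformly on $\BR$, and hence so does property ($i$). The exponent is optimal because $\psi\not\equiv0$.

Let $(\gamma,u)$ be optimal for $\chi(x)$. Let $\mathcal E$ and $\mathcal J$ be the endpoint map and the cost on $[0,\tau]$. Both are smooth on $L^\infty$, and the bounded control $u$ minimizes $\mathcal J+\chi\circ\mathcal E$. If $w\in\ker D\mathcal E(u)$, then by ($i$)
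\[
0\le\mu\,D\mathcal J(u)w+O(|\mu|^{4/r})\qquad(\mu\to0).
\]
Since $4/r>1$, $D\mathcal J(u)$ vanishes on $\ker D\mathcal E(u)$. So $D\mathcal J(u)+\bar p\,D\mathcal E(u)=0$ for some covector $\bar p$. This is the normal case of the Lagrange multiplier rule, and it gives \eqref{eq:ham} with $p(\tau)=\bar p$.
\end{proof}

Note that only the degree of nonholonomy at the well enters this statement. Finally, we show that rates faster than $1/T$ are exceptional.

\begin{theorem}[{\bf Pointwise lower bound}]\label{thm:lower}
Assume {\bf (F)}, {\bf (L1)}--{\bf (L3)} and {\bf (ND)}. There is a set $\Sigma\subset\R^d$ of Hausdorff dimension at most $m$ such that
\[
\liminf_{T\to\infty}T\big(\chi(x)-V_T(x)\big)>0,\qquad\forall\,x\notin\Sigma .
\]
\end{theorem}

\begin{proof}
The linearization of \eqref{eq:ham} at the equilibrium $(0,0)$ is
\[
\dot x=-F(0)\,[D_u^2L(0,0)]^{-1}F(0)^\star p,\qquad\dot p=-Qx .
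\]
It has $m$ negative and $m$ positive eigenvalues, and the others vanish. By the stable manifold theorem \cite[Chapter IX]{Ha}, the solutions of \eqref{eq:ham} that converge exponentially to $(0,0)$ lie on an immersed $C^1$ manifold of dimension $m$. Let $\Sigma$ be its projection on $\R^d$. Suppose that $TG_T(x)\to0$ along a sequence $T=T_n\to\infty$. We must show that $x\in\Sigma$.

Let $(\gamma,u)$ be optimal for $\chi(x)$. We first prove that it decays exponentially. For $t\ge t_0$ set $k(t)=\int_t^\infty K$. By \eqref{eq:K},
\begin{equation}\label{eq:k}
|z(t)|+|\xi(t)|^2\le Ck(t).
\end{equation}
Let $t_1$ be large, let $T=T_n>t_1$, and take $t\in[t_1,T]$ and $\mu\in(0,1]$. Write $k=k(t)$. Consider the competitor that follows $\gamma$ up to time $t$, moves radially from $\xi(t)$ to $(1-\mu)\xi(t)$ in time $\mu$, and then has first component $(1-\mu)\xi|_{[t,T]}$. The radial part costs at most $C\mu(|\xi(t)|^2+k^2)$. On the last part, the second component $\widetilde z$ satisfies
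\[
\Big|\frac d{ds}(\widetilde z-z)\Big|\le CK\big(\mu+|\widetilde z-z|\big),
\]
so $|\widetilde z-z|\le C\mu k$. By convexity and \eqref{eq:K},
\[
K\big((1-\mu)\xi,(1-\mu)v,\widetilde z\big)\le(1-\mu+C\mu k)K(\xi,v,z).
\]
The competitor has duration at least $T$, so its cost is at least $\chi(x)-G_T(x)$. Using \eqref{eq:K} and \eqref{eq:k} for the term $W$, we get
\[
\mu k\le G_T(x)+C\mu|\xi(t)|^2+C_2\mu k\Big(k+\int_t^Tk(s)\,ds\Big)+C_2T\mu^2k^2 .
\]
Suppose that
\begin{equation}\label{eq:boot}
k(t)+\int_t^Tk(s)\,ds\le\frac1{2C_2}.
\end{equation}
If $k>0$, the choice $\mu=\min\{1,(4C_2Tk)^{-1}\}$ gives
\[
\frac k4\le G_T(x)+4C_2TG_T(x)\,k+C|\xi(t)|^2 .
\]
Hence, for large $n$, \eqref{eq:boot} implies
\begin{equation}\label{eq:boot2}
k(t)\le8G_T(x)+C|\xi(t)|^2 .
\end{equation}
Conversely, if \eqref{eq:boot2} holds on $[t,T]$, integration bounds the left side of \eqref{eq:boot} by $8TG_T(x)+Ck(t_1)$. This is less than $1/(4C_2)$ if $t_1$, and then $n$, are large. By continuity, starting from $t=T$, both inequalities hold on the whole of $[t_1,T]$. Letting $n\to\infty$, we obtain $k\le C|\xi|^2\le-Ck'$ a.e. on $[t_1,\infty)$. Thus $k$ decays exponentially, and so do $\gamma$ and $u$ by \eqref{eq:k} and \eqref{eq:point}.

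Consequently, the linear equation
\[
\dot p=-D_xL(\gamma,u)-\sum_iu_iDf_i(\gamma)^\star p
\]
has a solution that tends to $0$ exponentially. Let $w$ be a bounded control with compact support. Since $|u|+|w|$ is integrable, the trajectory from $x$ with control $u+\mu w$ equals $\gamma+\mu\eta+O(\mu^2)$ uniformly on $[0,\infty)$. Here $\eta$ is the solution of the linearized equation with $\eta(0)=0$, which is bounded. Therefore, for small $|\mu|$ and $T\ge1$,
\[
V_T(x)\le\chi(x)+\mu J_T+C_wT\mu^2,\qquad J_T=\int_0^T\big(\langle D_xL,\eta\rangle+\langle D_uL,w\rangle\big)\,dt .
\]
Integrating by parts, we see that $J_T\to J:=\int_0^\infty\langle D_uL+F^\star p,w\rangle\,dt$. The choice $\mu=-J_T/(2C_wT)$ gives $J_T^2\le4C_wTG_T(x)$, and so $J=0$. As $w$ is arbitrary, $D_uL(\gamma,u)+F(\gamma)^\star p=0$ a.e. Hence $(\gamma,p)$ solves \eqref{eq:ham}, and $x\in\Sigma$.
\end{proof}

\appendix
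\section{Degenerate wells}\label{sec:app}

In this appendix we drop {\bf (ND)}. A flatter well can accelerate uniform convergence, but only up to an algebraic limit.

\begin{proposition}
Assume {\bf (F)} and {\bf (L1)}--{\bf (L3)}, and suppose that the degree of nonholonomy at $0$ is $r\ge2$. Then, for any $R>0$,
\[
\limsup_{T\to\infty}T^{\frac{r+1}{r-1}}\sup_{\BR}(\chi-V_T)>0 .
\]
For every such system there is an admissible $L$ for which this upper limit is finite.
\end{proposition}

\begin{proof}
Let $\nu=\frac{r+1}{r-1}$ and suppose that the upper limit is zero. Given $\eps>0$, we then have $\chi(y)\le TU(y)+\eps T^{-\nu}$ for all large $T$ and all $y\in\BR$. Taking $T=(\eps/U(y))^{1/(\nu+1)}$, we find
\begin{equation}\label{eq:loj}
\chi(y)=o\big(U(y)^{\frac{r+1}{2r}}\big)\qquad(y\to0).
\end{equation}
Optimal pairs for $\chi(y)$ exist as in Lemma \ref{lem:apriori}. By \eqref{eq:coer}, they stay in any given neighborhood of $0$ if $y$ is small enough. Along them $e(t)=\chi(\gamma(t))$. So, for any $M>0$ and all small $y$, \eqref{eq:coer} and \eqref{eq:loj} give $-e'\ge Me^{r/(r+1)}|u|$. Integrating, we get $\dSR(y,0)\le(r+1)M^{-1}\chi(y)^{1/(r+1)}$. Since $U(y)\le C|y|^2$, it follows that $\dSR(y,0)=o(|y|^{1/r})$. This contradicts Theorem \ref{thm:priv}($ii$) on a coordinate axis of weight $r$.

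For the last assertion, take $L=\frac12|u|^2+U$, where $U=\sum_j|y_j|^{2r/w_j}$ near $0$ in privileged coordinates. Then $U\in C^2$ and $U\asymp\dSR(\cdot,0)^{2r}$ on bounded sets. Travelling from $y$ to $0$ at speed $\dSR(y,0)^r$ shows that $\chi\le CU^{(r+1)/(2r)}$ there. As in Lemma \ref{lem:apriori}, we obtain $e'\le-ce^{2r/(r+1)}$, then $e(t)\le Ct^{-\nu}$, and finally
\[
G_T\le C\big(T^{-1-\nu}\big)^{\frac{r+1}{2r}}=CT^{-\nu}.\qedhere
\]
\end{proof}

\end{document}
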